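# Three Debates Suffice for a Dictator in Value-Based Argumentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rule aggregating rankings of values is *interpretation independent* on a value-based argumentation framework if the collective defeat graph depends only on the individual defeat graphs. A unanimous rule with this property on every framework is known to be a dictatorship. We ask which frameworks are responsible. For strict rankings of any finite set of at least three values, and for at least two agents, we show that three suitably chosen frameworks force a dictator and that no two do. We characterise the dictatorial classes consisting of three frameworks, of frameworks with no conflict of values in common, or of complete frameworks (those in which every two values involved are in conflict). Recognising dictatorial classes takes polynomial time in these cases, but is coNP-hard for four frameworks. Finally, we characterise the classes of complete frameworks that admit a unanimous, anonymous and interpretation independent rule.

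## 1 Introduction

In value-based argumentation [2], each argument of an abstract framework [8] appeals to a value. A ranking of the values, called an audience, decides which attacks succeed. A committee can therefore reach a common view of a debate by aggregating its members' audiences. However, a debate usually reveals only part of each audience, and the outcome should not depend on how the rest is filled in.

Lisowski, Doutre and Grandi [12] call this requirement *interpretation independence*. They show that, imposed on all frameworks, it is equivalent to Arrow's independence axiom. Their proof uses a separate debate for each pair of values, and they leave the study of particular classes of frameworks to future work.

An actual committee might only need one ranking of values that serves a few given debates. How many debates does it take to force a dictator, and which ones do so?

**Our contribution.** We consider unanimous rules on strict rankings, with $m\ge3$ values and $n\ge2$ agents. The least number of frameworks forcing a dictator is exactly three, whatever $m$ and $n$ are (Corollary 2). Thus Arrow's theorem needs independence on only three subsets of the alternatives.

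We identify three conditions, each yielding a non-dictatorial rule. We prove that they account for all non-dictatorial classes in three cases: frameworks with disjoint conflicts, complete frameworks, and arbitrary triples of frameworks (Theorems 2–4). The conditions can be tested in polynomial time, whereas the problem for four frameworks is coNP-hard (Theorem 5). For complete frameworks we also determine when an anonymous rule exists. The answer depends on the parity of $n$ (Theorem 6).

**Related Work.** Blau [3] showed that independence on all subsets of a fixed size $k$, with $2\le k<m$, implies independence on pairs. Cato [6] studies more general independence conditions, and Kruger and Sanver [11] study restricted domains. Our result is not a collapse of Blau's kind: without unanimity, deriving independence on pairs requires at least $\log_2\binom m2$ frameworks (Section 3.3).

Closest to our question is the work of Campbell and Kelly. They show that a small relaxation of independence admits many non-dictatorial unanimous rules [4], and that a very weak independence condition on every pair still excludes anonymity [5]. Our pivot rule in Proposition 1 is a version of their layered "gateau" rules. Dietrich [7] proves impossibility theorems in which the judgment on an issue may depend on a prescribed set of relevant issues. By Lemma 1, our requirement is of this form. To our knowledge, these works give neither the minimum number of constraints nor the classifications below. Lemmas 2 and 3 refine the contagion step familiar from proofs of Arrow's theorem.

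**Paper structure.** Section 2 gives the definitions and tools. Section 3 studies dictatorial classes, Section 4 studies anonymous rules, and Section 5 concludes.

## 2 The setting

Fix a finite set $V$ of $m\ge3$ values and a set $N=\{1,\dots,n\}$ of $n\ge2$ agents. An *audience* is a strict linear order on $V$, and a *profile* $\mathbf P=(P_1,\dots,P_n)$ lists one audience per agent. We write $N_{\mathbf P}^{a\succ b}$ for the set of agents preferring $a$ to $b$.

### 2.1 Conflict graphs

**Definition 1.** A *value-based argumentation framework* (VAF) is a tuple $\langle A,\to,V,val\rangle$, where $\to\ \subseteq A^2$ and $val:A\to V$. Its *defeat graph* for an audience $\succ$ keeps the attack $\alpha\to\beta$ unless $val(\beta)\succ val(\alpha)$. Its *conflict graph* has vertex set $V$, with an edge $ab$ whenever an attack joins arguments with distinct values $a$ and $b$.

This is the undirected version of the value graph (see [10]). Every graph on $V$ is a conflict graph. Two audiences give the same defeat graph exactly when they agree on every edge of the conflict graph, so we identify a VAF with that graph.

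Graphs are treated as sets of edges, and *connected* always means connected on all of $V$. A VAF is *complete* if its edges are all the pairs within some set $M\subseteq V$, called its *scope*.

**Example 1.** The debate on diesel cars in [12] involves environmental responsibility (ER), economic viability (EV), social fairness (SF) and infrastructure efficiency (IE). Its branch on subsidies is complete with scope $\{\mathrm{ER,EV,SF}\}$. Its branch on charging stations is complete with scope $\{\mathrm{ER,EV,IE}\}$.

### 2.2 Aggregation axioms

A *rule* $F$ maps profiles to audiences. Put $F_{ab}(\mathbf P)=1$ if $F(\mathbf P)$ ranks $a$ above $b$, and $F_{ab}(\mathbf P)=0$ otherwise. The rule is:

- *unanimous* if $F_{ab}(\mathbf P)=1$ whenever $N_{\mathbf P}^{a\succ b}=N$;
- *independent* if each $F_{ab}$ is a function of $N_{\mathbf P}^{a\succ b}$;
- *anonymous* if it is invariant under permutations of the agents;
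- *dictatorial* if there is an $i$ with $F(\mathbf P)=P_i$ for all $\mathbf P$.

**Theorem 1 (Arrow [1]).** *On at least three values, every unanimous and independent rule is dictatorial.*

We now restrict interpretation independence to a given class of frameworks.

**Definition 2.** A rule *respects* a graph $G$ if its output on the edges of $G$ depends only on the agents' comparisons of those edges. It is *admissible* for a class $\mathcal G$ of graphs if it is unanimous and respects every member. The class is *dictatorial* if all its admissible rules are.

Respecting a conflict graph is precisely interpretation independence on the corresponding VAF. For a pair $e$, let $D(e)$ be the intersection of the members of $\mathcal G$ containing $e$. If there are none, let $D(e)$ be the complete graph on $V$.

### 2.3 Influence graphs

A *$uv$-swap* exchanges two adjacent values $u,v$ in one agent's audience. The *influence graph* $I(ab)$ of a rule consists of $ab$ and all pairs $uv$ such that some $uv$-swap changes $F_{ab}$. Call $ab$ *independent* if $I(ab)=\{ab\}$, and *dependent* otherwise.

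**Lemma 1.** *The function $F_{ab}$ depends only on the agents' comparisons of the edges of $I(ab)$. A rule respects $G$ iff $I(e)\subseteq G$ for all $e\in G$. Hence it respects every member of $\mathcal G$ iff $I(e)\subseteq D(e)$ for every pair $e$.*

*Proof.* One audience can be turned into another by swapping only pairs on which they disagree. This gives the first claim and the "if" part of the second. Conversely, if $F$ respects $G$, a swap outside $G$ cannot change the output on $G$. ∎

Unanimity lets one value stand in for another that is ranked next to it.

**Lemma 2.** *Let $F$ be unanimous, and let $ab$ and $xy$ be pairs with $x\ne b$ and $y\ne a$. Suppose neither $xa$ nor $yb$ is an edge of $I(ab)\cup I(xy)$. If, in every audience of $\mathbf P$, $x$ is equal or adjacent to $a$ and $y$ is equal or adjacent to $b$, then $F_{ab}(\mathbf P)=F_{xy}(\mathbf P)$.*

*Proof.* Swaps of $xa$ and $yb$ change neither side. Arranging that everyone has $x\succeq a$ and $b\succeq y$ gives $F_{ab}\le F_{xy}$, by unanimity and transitivity. The opposite arrangement gives $F_{ab}\ge F_{xy}$. ∎

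The next lemma transfers influence from one pair to another. We refer to part (ii) as *substituting $y$ for $a$*.

**Lemma 3.** *Let $F$ be unanimous, and let $y$ lie outside the component of $I(ab)$ containing $a$ and $b$.*

*(i) If $ab$ is dependent, so is $yb$.*

*(ii) Suppose $ya\notin I(yb)$, and let $g\in I(ab)$. If $g$ contains neither $a$ nor $y$, then $g\in I(yb)$. If $g$ is $za$ or $zy$, then $I(yb)$ contains $za$ or $zy$.*

*(iii) If $yz\in I(ab)$, $ya\notin I(yb)$ and $za\notin I(zb)$, then $yz\in I(yb)\cup I(zb)$.*

*Proof.* Let $Y$ be the component of $y$, and let $R=V\setminus Y$. Write the restrictions of an audience to these sets, from best to worst, as $(Y^+,y,Y^-)$ and $(R^+,a,R^-)$. Consider the two merges
$$(Y^+,R^+,y,a,R^-,Y^-)\qquad\text{and}\qquad(R^+,Y^+,y,a,Y^-,R^-).$$
Applying either merge to every audience of $\mathbf P$ gives a profile $\hat{\mathbf P}$ with $F_{ab}(\hat{\mathbf P})=F_{ab}(\mathbf P)$, since no edge of $I(ab)$ joins $Y$ to $R$.

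(i) Obtain $\check{\mathbf P}$ from $\hat{\mathbf P}$ by exchanging $y$ and $a$ in every audience. This also preserves $F_{ab}$, so unanimity gives
$$F_{yb}(\check{\mathbf P})\le F_{ab}(\mathbf P)\le F_{yb}(\hat{\mathbf P}).$$
In both new profiles, the supporters of $y\succ b$ are $N_{\mathbf P}^{a\succ b}$. If $yb$ is independent, the two bounds are the same function of this set, so $ab$ is independent.

(ii) The claim is trivial for $g=ab$. Otherwise, let $\mathbf P,\mathbf P'$ differ by a $g$-swap that changes $F_{ab}$. Use the first merge if $g\subseteq R$ and the second if $g\subseteq Y$. By Lemma 2, $F_{yb}(\hat{\mathbf P})\ne F_{yb}(\hat{\mathbf P}')$. These profiles disagree only on $g$ if $g$ avoids $a$ and $y$. They disagree only on $za$ and $zy$ if $g$ is one of those pairs. Now apply Lemma 1.

(iii) Suppose $yz\notin I(yb)\cup I(zb)$. Let $\mathbf P'$ arise from $\mathbf P$ when agent $i$ swaps $z$ above $y$, and use the second merge. Agent $i$ has the consecutive values $y,a,z$ in $\hat{\mathbf P}$ and $z,y,a$ in $\hat{\mathbf P}'$. Let $\mathbf Q$ be the intermediate profile with $y,z,a$. Then
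$$F_{ab}(\hat{\mathbf P})=F_{ab}(\mathbf Q)\le F_{yb}(\mathbf Q)=F_{yb}(\hat{\mathbf P}')=F_{ab}(\hat{\mathbf P}').$$
The four steps use, in order, $za\notin I(ab)$, unanimity, $yz\notin I(yb)$, and Lemma 2. Thus $F_{ab}(\mathbf P)\le F_{ab}(\mathbf P')$. Exchanging the roles of $y$ and $z$ gives the reverse inequality. So no $yz$-swap changes $F_{ab}$, a contradiction. ∎

## 3 Impossibility Results

### 3.1 Three ways of avoiding a dictator

We begin with the exceptions. Call $C\subseteq V$ a *pivot set* for $\mathcal G$ if $1\le|C|\le m-2$ and $uc,vc\in D(uv)$ for all distinct $u,v\notin C$ and all $c\in C$.

**Proposition 1.** *A class is not dictatorial if any of the following holds:*

- *(E1) some $D(e)$ is connected;*
- *(E2) some pair belongs to every member;*
- *(E3) there is a pivot set.*

*Proof.* (E1) Let $e=ab$, and choose a spanning tree $T\subseteq D(ab)$ containing $ab$. Direct $ab$ from $a$ to $b$, the edges on $a$'s side towards $a$, and those on $b$'s side away from $b$. If $P_1$ ranks the tail of every edge above its head, then $a$ and $b$ are adjacent in $P_1$. If, moreover, agent 2 prefers $b$ to $a$, output $P_1$ with $a$ and $b$ exchanged. In all other cases output $P_1$. Here $I(ab)\subseteq T$, and all other pairs are independent.

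(E2) Output $P_2$ if agents 1 and 2 agree on the common pair, and $P_1$ otherwise.

(E3) Start from $P_1$ and reorder, according to $P_2$, the values that agent 1 ranks above all of $C$. Pairs meeting $C$ follow agent 1. Every other pair $uv$ has $I(uv)\subseteq\{uv\}\cup\{uc,vc:c\in C\}$.

Each rule respects the class. Each is unanimous, since every pair is ordered as by agent 1 or agent 2. Each sometimes overrules agent 1, and none outputs the reverse of $P_1$ when all the other agents submit it. So none is dictatorial. ∎

The conditions can be tested in polynomial time. For (E3), start with a pair $W$. While there are distinct $u,v\in W$ and some $c\notin W$ with $\{uc,vc\}\not\subseteq D(uv)$, add $c$ to $W$. A pivot set disjoint from the initial pair remains disjoint from $W$. If the process stops with $W\ne V$, then $V\setminus W$ is a pivot set. It therefore suffices to try all initial pairs.

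**Corollary 1.** *No class of at most two VAFs is dictatorial.*

*Proof.* Let the graphs be $G$ and $H$, possibly equal. A pair in neither gives (E1). Otherwise their union is complete. The complement of a disconnected graph is connected, so we may assume that $G$ is connected. Choose $e\in G\setminus H$ if possible, and any $e\in G$ otherwise. Then $D(e)=G$. ∎

### 3.2 Frameworks with disjoint conflicts

When no conflict of values occurs in two debates, only (E1) matters.

**Theorem 2.** *A class of pairwise edge-disjoint graphs is dictatorial iff every pair belongs to a member and no member is connected.*

*Proof.* Necessity follows from (E1). For sufficiency, colour each pair by the member containing it, and let $F$ be admissible. All edges of $I(e)$ have the colour of $e$.

We first prove a claim: *if $ab$ is red, $y$ is outside its red component, and $ya,yb$ have different colours, then $ab$ is independent.*

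Say $yb$ is blue and $ya$ is green. We can substitute $y$ for either $a$ or $b$. Suppose $g\in I(ab)\setminus\{ab\}$. Being red, $g$ is in neither $I(yb)$ nor $I(ya)$. By Lemma 3(ii), it meets both $\{a,y\}$ and $\{b,y\}$, so $g=yz$ for some $z\notin\{a,b\}$.

The same lemma gives $za\in I(yb)$ and $zb\in I(ya)$. Thus $za$ is blue and $zb$ is green, so $za\notin I(zb)$. By Lemma 3(iii), $yz$ is blue or green. This contradiction proves the claim.

Now suppose some pair is dependent. Choose a value $c$ and a nonempty set $B$ such that the pairs $cb$, for $b\in B$, are all dependent and of one colour, with $|B|$ as large as possible. Take $y$ outside the component of $c$ in that colour. For every $b\in B$, Lemma 3(i) shows that $yb$ and $yc$ are dependent, and the claim shows that they have the same colour. Then $y$ and $B\cup\{c\}$ contradict maximality.

Hence $F$ is independent, and Theorem 1 applies. ∎

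### 3.3 Complete frameworks

For complete VAFs, a set $C$ with $1\le|C|\le m-2$ is a pivot set exactly when every scope with two values outside $C$ contains $C$. Here only (E3) matters.

**Theorem 3.** *A class of complete VAFs is dictatorial iff it has no pivot set.*

*Proof.* One direction is Proposition 1. For the other, let $F$ be admissible and non-dictatorial. By Theorem 1, some pair $ab$ is dependent. Let $C$ be the set of values other than $a,b$ that lie on an edge of $I(ab)$. Then $1\le|C|\le m-2$.

Let a scope $M$ have two values outside $C$. Choose distinct $x,y\in M\setminus C$, taking $x=a$ if $a\in M$ and $y=b$ if $b\in M$. Obtain $\mathbf P^*$ from $\mathbf P$ by moving $x$ immediately above $a$ if $x\ne a$, and $y$ immediately above $b$ if $y\ne b$, in every audience.

The moved values are isolated in $I(ab)$. Also, $xa$ and $yb$ are not edges of $I(xy)$, whose edges lie within $M$. Lemma 2 gives
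$$F_{ab}(\mathbf P)=F_{ab}(\mathbf P^*)=F_{xy}(\mathbf P^*).$$
If some $c\in C$ were outside $M$, a swap involving $c$ would leave the restriction of $\mathbf P^*$ to $M$ unchanged. It could not then change $F_{ab}$, contrary to the definition of $C$. So $C\subseteq M$, and $C$ is a pivot set. ∎

This answers our first question.

**Corollary 2.** *The smallest dictatorial class has exactly three members. For any partition of $V$ into nonempty sets $X,Y,Z$, the complete VAFs with scopes $X\cup Y$, $Y\cup Z$ and $Z\cup X$ form such a class.*

*Proof.* The lower bound is Corollary 1. Suppose $C$ is a pivot set for these scopes. Two values outside $C$ lie in a common scope, say $X\cup Y$, so $C\cap Z=\emptyset$. One of the two values lies, say, in $X$. Pairing it with a value of $Z$ gives $C\cap Y=\emptyset$. A pair from $Y$ and $Z$ then gives $C\cap X=\emptyset$. So $C$ is empty, a contradiction. ∎

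**Example 2.** Treat the two branches in Example 1 as separate debates, and add a third in which an SF argument attacks an IE argument. This class is dictatorial: take $X=\{\mathrm{ER,EV}\}$, $Y=\{\mathrm{SF}\}$ and $Z=\{\mathrm{IE}\}$. If the two branches are merged into the original debate, Corollary 1 provides a non-dictatorial rule.

Unanimity is essential to deriving independence from so few debates. Suppose distinct pairs $e,f$ belong to the same members of $\mathcal G$. Fix an audience in which the values of $e$ are adjacent, and order them according to agent 1's comparison of $f$. This rule respects $\mathcal G$ but is not independent. Without unanimity, therefore, forcing independence requires $2^{|\mathcal G|}\ge\binom m2$.

### 3.4 Three arbitrary frameworks

We can now describe all dictatorial classes of minimum size.

**Theorem 4.** *A class of three VAFs is dictatorial iff none of (E1), (E2) and (E3) holds.*

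*Proof.* By Proposition 1, it suffices to assume that (E1) and (E2) fail for $\{G_1,G_2,G_3\}$, take an admissible $F$, and show that $F$ is dictatorial or (E3) holds. Every pair belongs to one or two of the graphs. Each intersection $G_i\cap G_j$ with $i\neq j$ is disconnected, being either empty or some $D(e)$. A connected member has no *private* edge, meaning an edge belonging to no other member.

**Case 1: some member is connected.** Say $G_1$ is. It has no private edge, so $G_2\cup G_3$ is complete, and we may assume that $G_2$ is connected too. Every pair outside $G_3$ then lies in $G_1\cap G_2$. Since this intersection is disconnected, $G_3$ is connected.

There are thus no private edges, and the three pairwise intersections partition all pairs. By Lemma 1, $F$ respects them. By Theorem 2, it is dictatorial.

**Case 2: all members are disconnected.** For each $i$, choose a nonconstant map $\lambda_i:V\to\{0,1\}$ that is constant on the components of $G_i$. Label each value $v$ by $\lambda_1(v)\lambda_2(v)\lambda_3(v)$. No two labels differ in all coordinates, because every pair is covered.

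As no coordinate is constant, at least three labels occur. Two of them have the same parity, and after flipping and permuting coordinates they are $010$ and $001$. Some label begins with $1$, and it must be $100$ or $111$. In the latter case, flip the last two coordinates.

We obtain nonempty sets $X,Y,Z$ of values labelled $100,010,001$, respectively. The remaining values form possibly empty sets $O$ and $U$, labelled $000$ and $111$. Call a pair *crossing* if it joins two different sets among $X,Y,Z$.

*Step 1: crossing pairs.* Take $x\in X$, $y\in Y$ and $z\in Z$. The pairs $yz,xz,xy$ are private to $G_1,G_2,G_3$, respectively. In $I(yz)$ we can therefore substitute $x$ for $y$, and also $x$ for $z$. Let $g\in I(yz)\setminus\{yz\}$. If $g$ avoided $x,y,z$, the two substitutions would place it in all three graphs, which is impossible.

Suppose $g=wx$. Then $w\in X\cup U$.

- If $w\in X$, then $wy\notin G_2$ and $wz\notin G_3$. The substitutions give $wx\in G_2\cap G_3$, again placing $g$ in all three graphs.
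- If $w\in U$, then $wx,wy,wz$ are private to $G_1,G_2,G_3$, respectively. In particular $xy\notin I(xz)$ and $wy\notin I(wz)$. Lemma 3(iii) gives $wx\in I(xz)\cup I(wz)\subseteq G_2\cup G_3$, a contradiction.

So $g$ contains $y$ or $z$, and by symmetry we may take $g=wy$. Substituting $x$ for $z$ gives $wy\in I(xy)\subseteq G_3$. Hence $wy\notin G_2$, and substituting $x$ for $y$ gives $wx\in I(xz)\subseteq G_2$. These memberships force the label of $w$ to be $000$.

For an ordered crossing pair, put $C(p,q)=\{w\ne q:wp\in I(pq)\}$. By the above and symmetry, $C(p,q)\subseteq O$, and this set can only grow when $p$ or $q$ is replaced by a value $r$ from the third set. Such replacements are reversible and connect all ordered crossing pairs. In particular, $(p,q)\to(p,r)\to(q,r)\to(q,p)$ reverses a pair. So all these sets equal one set $C\subseteq O$, and every crossing pair $uv$ satisfies
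$$I(uv)=\{uv\}\cup\{uc,vc:c\in C\}.\tag{$*$}$$

*Step 2: all pairs disjoint from $C$.* Let $u,v\notin C$ and $uv\in G_i$. Suppose $t\notin C$ is such that $tv$ satisfies $(*)$ and $\lambda_i(t)\ne\lambda_i(v)$. Then $u$ is isolated in $I(tv)$, and $t$ is outside the component of $uv$ in $I(uv)$. We can thus substitute in both directions.

Substituting $u$ for $t$ gives $vc\in I(uv)$ for every $c\in C$. Hence $\lambda_i(c)=\lambda_i(v)$ and $tc\notin G_i$, so the same substitution gives $uc\in I(uv)$. Substituting $t$ for $u$ shows that every edge of $I(uv)$ has one of the forms $uv,tv,uc,vc,tc$ with $c\in C$. As $tv,tc\notin G_i$, the pair $uv$ satisfies $(*)$.

If $v\in X\cup Y\cup Z$, a suitable $t$ can be chosen with $tv$ crossing. This proves $(*)$ for every pair disjoint from $C$ that meets $X\cup Y\cup Z$. For each remaining pair, choose any $t\in X\cup Y\cup Z$ with $\lambda_i(t)\ne\lambda_i(v)$, and apply the argument again.

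If $C$ is empty, $F$ is independent and hence dictatorial. Otherwise $(*)$ and Lemma 1 show that $C$ is a pivot set. ∎

### 3.5 Four frameworks

Unless $\mathrm P=\mathrm{NP}$, no efficiently testable criterion extends Theorem 4 to four debates.

**Theorem 5.** *For every fixed $n\ge2$, deciding whether a class of four VAFs is dictatorial is coNP-hard, where $V$ is part of the input.*

*Proof.* Deciding whether a graph has a Hamiltonian path is NP-complete [9]. Given a graph $H$ on a set $X$ with $|X|\ge2$, let $\overline H$ be its complement on $X$, and put $V=X\cup\{s,t\}$. Consider
$$\overline H,\qquad H\cup\{st\},\qquad H\cup\{sx:x\in X\},\qquad H\cup\{tx:x\in X\}.$$
We show that this class is dictatorial iff $H$ has no Hamiltonian path.

Suppose $x_1,\dots,x_k$ is such a path. Output $P_2$ if agents 1 and 2 both have $x_1\succ\dots\succ x_k$, and $P_1$ otherwise. The choice depends only on comparisons in $H$, so the rule respects the last three graphs. On $X$ it always follows agent 1, so it respects $\overline H$. It is unanimous and non-dictatorial.

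Now suppose there is no such path, and let $F$ be admissible. Write $\sigma(\mathbf P)$ for the agents' comparisons on $H$. There is a function $\varphi$ with $F_{st}(\mathbf P)=\varphi(N_{\mathbf P}^{s\succ t},\sigma(\mathbf P))$.

For $x,x'\in X$, the graph $I(xx')$ is contained in $H$ or in $\overline H$. Moving $s$ next to $x$ and $t$ next to $x'$ therefore changes neither $F_{xx'}$ nor $\sigma$. Similarly, $t$ is isolated in $I(sx)$ and $s$ is isolated in $I(xt)$, so each can be moved next to $x$. Lemma 2 gives
$$F_{uv}(\mathbf P)=\varphi(N_{\mathbf P}^{u\succ v},\sigma(\mathbf P))$$
for all ordered pairs of the forms $(x,x')$, $(s,x)$, $(x,t)$ and $(s,t)$.

Fix $\sigma$ and $x\in X$. Every profile on $\{s,x,t\}$ is compatible with $\sigma$. By Theorem 1, there is an agent $\delta(\sigma)$ such that $\varphi(S,\sigma)=1$ iff $\delta(\sigma)\in S$. Consequently $F(\mathbf P)=P_{\delta(\sigma(\mathbf P))}$.

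Suppose $\delta$ is not constant. Then there are profiles $\mathbf P,\mathbf P'$, differing by agent $i$'s swap of an edge of $H$, that select distinct agents $j$ and $l$. By symmetry, assume $j\ne i$. As $H$ has no Hamiltonian path, two values $u,v$ that are consecutive in $P_j$ restricted to $X$ form an edge of $\overline H$.

If necessary, exchange $u$ and $v$ in agent $j$'s audience in both profiles, so that $j$ and $l$ disagree on $uv$. This changes no comparison on $H$. The resulting profiles agree on $\overline H$, but their outputs disagree on $uv$, a contradiction. So $\delta$ is constant and $F$ is dictatorial. ∎

## 4 Anonymous rules

The rules of Proposition 1 avoid dictatorship, but they treat agents very unequally. For complete VAFs we can say exactly when equal treatment is possible. The *trace* of a class on $W\subseteq V$ consists of the sets $M\cap W$ of size at least two, where $M$ ranges over the scopes.

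**Theorem 6.** *A class of complete VAFs has an anonymous admissible rule iff every nonempty $W\subseteq V$ satisfies one of the following:*

*(a) some value of $W$ belongs to every member of the trace on $W$;*

*(b) $n$ is odd, and there are distinct $a,b,c,d\in W$ such that every member of the trace equals $\{a,b\}$, equals $\{c,d\}$, or contains all four values.*

*Proof.* ($\Rightarrow$) Let $F$ be anonymous and admissible. Placing all values outside $W$ at the bottom, in a fixed order, restricts $F$ to an anonymous rule on $W$ that is admissible for the trace. By Theorem 1, no restriction to at least three values is independent.

Suppose (a) fails for $W$, and work with the restriction to $W$. Choose a minimal subfamily $M_1,\dots,M_k$ of the trace with empty intersection. If $k\ge3$, choose for $j=1,2,3$ a value $x_j$ belonging to all these sets except $M_j$. The restriction to $\{x_1,x_2,x_3\}$ is then independent, which is impossible. So $k=2$, and $M_1,M_2$ are disjoint.

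Take distinct $a,b\in M_1$ and distinct $c,d\in M_2$. In any profile, move $c$ next to $a$, move $d$ next to $b$, and put the rest of $M_2$ at the bottom in a fixed order. This preserves $F_{ab}$, which by Lemma 2 now equals $F_{cd}$. The new profile on $M_2$ is determined by $N^{a\succ b}$. Thus every pair in $M_1$ is independent, and by symmetry so is every pair in $M_2$. It follows that $M_1=\{a,b\}$ and $M_2=\{c,d\}$.

By Lemma 2, $F_{ab}$, $F_{ba}$ and $F_{cd}$ are all the same function $h$ of their sets of supporters. In particular, $h(N\setminus S)=1-h(S)$. For $S\subseteq S'$, consider a profile with the following rankings:

| Agents | Ranking |
|---|---|
| $S$ | $c\succ a\succ b\succ d$ |
| $S'\setminus S$ | $c\succ b\succ a\succ d$ |
| $N\setminus S'$ | $b\succ d\succ c\succ a$ |

Unanimity on $ca$ and $bd$ gives $h(S)\le h(S')$. By anonymity, $h(S)$ depends only on $|S|$. Hence $n$ is odd and $h$ is the majority rule.

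Let a member $M$ of the trace omit one of the four values, say $d$, and suppose $M\ne\{a,b\}$. Choose a pair $xy\neq ab$ within $M$, with $x=c$ if $c\in M$. Moving $d$ next to $y$, and $c$ next to $x$ if $c\ne x$, leaves the profile on $M$ unchanged. By Lemma 2, $xy$ is decided by majority too.

The three distinct edges $ab,cd,xy$ form a disjoint union of paths, so they lie on a cycle through $W$. Direct this cycle. Split the agents into groups of sizes $1$, $(n-1)/2$ and $(n-1)/2$. Give each group the ranking obtained by cutting the cycle at a different one of the three edges. Those three arcs have majority support, and all the other arcs have unanimous support. The output would be cyclic, a contradiction. This proves (b).

($\Leftarrow$) Starting with $W=V$, repeatedly remove a *block*: a single value as in (a), or four values as in (b). Call the blocks $B_1,B_2,\dots$, and put $V_k=B_1\cup\dots\cup B_k$, with $V_0=\emptyset$.

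Order each block of four as follows. Some agent belongs to both the majority on $ab$ and the majority on $cd$. Among the rankings of the block submitted by such agents, choose the first in a fixed enumeration of all its rankings. This is anonymous and unanimous, and it follows both majorities.

Say that $x$ *dominates* $q$ if every agent prefers $x$ to $q$. Having ordered $V_{k-1}$, insert each $x\in B_k$ immediately above the highest value of $V_{k-1}$ that it dominates, or at the bottom if there is none. Values placed in the same gap follow the order of their block.

The rule is anonymous, and we check unanimity by induction on $k$.

- A new value is placed above every old value that it dominates.
- If an old value $q$ dominates a new value $x$, then $q$ dominates, and so is above, every old value that $x$ dominates. Hence $q$ is above $x$.
- If one new value dominates another, its gap is at least as high, and the block order handles equal gaps.

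Next, for $x\notin V_k$ and $q\in V_k$, we claim that
$$x\text{ is above }q\iff x\text{ dominates some }q'\in V_k\text{ that is equal to or above }q.\tag{$\dagger$}$$
The implication from right to left follows from unanimity. For the converse, use induction on the index of the block of $x$. By construction, $x$ dominates a value $r$ from an earlier block that is equal to or above $q$. If $r\notin V_k$, apply the induction hypothesis to $r$ and use transitivity of domination.

Finally, let $M\ne V$ be a scope, and take the largest $k$ with $V_k\subseteq M$. Since $M$ omits a value of $B_{k+1}$, the set $M\setminus V_k$ either has at most one element or is one of the two majority pairs of $B_{k+1}$. The order of $V_k$ depends only on the profile on $V_k$. By $(\dagger)$, the gaps occupied by the values of $M\setminus V_k$ depend only on the profile on $M$. If two of them share a gap, their majority comparison decides. So the rule respects $M$. ∎

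Anonymity can thus be lost one debate earlier than non-dictatorship.

**Corollary 3.** *Every single VAF has an anonymous admissible rule. If $m\ge5$, there are two VAFs that together have none, for any $n\ge2$.*

*Proof.* For a single graph $G$, enumerate all audiences so that those inducing the same orientation of $G$ are consecutive. Output the submitted audience that comes first. This representative-voter rule, of the kind discussed in [12], is anonymous and admissible. For the second claim, take disjoint scopes of sizes two and three. Their union violates both conditions of Theorem 6. ∎

**Example 3.** The two debates of Example 1 satisfy (a) for every $W$, so they admit an anonymous rule. By Example 2, one further debate with a single attack leaves only dictatorships.

## 5 Conclusion and Perspectives

For unanimous rules on strict audiences, the impossibility of interpretation independent aggregation does not require a rich supply of debates. One debate always allows anonymity. Two can exclude it when there are at least five values, but never force a dictator. Three can force a dictator, and we have described exactly which triples do. With four, recognising the dictatorial classes is coNP-hard.

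We have not shown that this recognition problem belongs to coNP, or that its answer is independent of the number of agents for arbitrary classes. Both statements hold in the cases covered by Theorems 2–4. It also remains to characterise anonymous aggregation for frameworks that are not complete, and to treat audiences with ties.
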